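# The Cost of Predictor Selection in Sparse High-Dimensional Linear Regression: Sharp Thresholds for Shallow Selection Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria such as EBIC-Robust are proved consistent when minimized over all supports, but in practice they are applied to a short list from a fast predictor selection algorithm. We ask when exhaustive search can be avoided, and answer for *shallow selection networks*. In a small number of adaptive rounds, such a network evaluates arbitrary functions of small groups of columns and selects the best of arbitrarily many results. The class contains constant-depth Boolean circuits and, at fixed sparsity, both orthogonal matching pursuit and exhaustive search with any criterion. Our lower bounds use no hardness assumption.

For a Gaussian design with $p$ columns, noise variance $\sigma^2$ and $k$ coefficients $\pm1$, where $k\to\infty$ and $k=p^{o(1)}$, polynomial-size networks have the sharp sample-size threshold $2(k+\sigma^2)\ln p$. For a Gaussian design with arbitrary fixed coefficients, fixed noise variance and a sample size proportional to $\ln p$ above the information limit, we determine the exponent of the smallest successful network within a factor of two. Under the sparse Riesz condition of fixed order $2K$, size $O(p)$ suffices at high SNR or large sample size if the eigenvalue ratio is below $4+2\sqrt2$. Above that value, size $p^{\Omega(K)}$ is necessary in the worst case for large $K$.

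## I. Introduction

A model selection criterion can return the true model only if that model is among its candidates. Consider

$$\mathbf y=\mathbf A\mathbf x+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N),\tag{1}$$

where $\mathbf A\in\mathbb R^{N\times p}$ has columns $\mathbf a_1,\dots,\mathbf a_p$, and $\mathbf x$ has support $\mathcal S$ of cardinality $k\le K$.

Gohain and Jansson [1], building on [2], [3], proposed the scale-invariant criterion EBIC$_\text{R}$. They showed that it prefers $\mathcal S$ to every other support of cardinality at most $K$, both as $\sigma^2\to0$ and as $N\to\infty$. There are about $p^K$ such supports, so their implementation takes its candidates from orthogonal matching pursuit (OMP) or LASSO. Their theorems do not cover this step. It is therefore natural to ask whether a better predictor selection algorithm could retain the guarantee at a modest cost.

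In this paper, we introduce a computational model for procedures that generate, score and select candidates. We prove three results within it.

1. For Gaussian designs and $k=p^{o(1)}$ coefficients $\pm1$ with $k\to\infty$, the threshold for polynomial size is $N=2(k+\sigma^2)\ln p$ (Theorem 2). Below it, not even one true predictor is found.
2. For Gaussian designs with fixed coefficients, fixed $\sigma>0$ and $N\sim\alpha\ln p$ above the information limit, the optimal size lies between $p^{E_*-o(1)}$ and $p^{2E_*+o(1)}$ for an explicit $E_*$ (Theorem 3).
3. Under the sparse Riesz condition with large fixed $K$, the worst-case cost of consistency jumps from $O(p)$ to $p^{\Omega(K)}$ at eigenvalue ratio $4+2\sqrt2$ (Theorem 4).

The lower bounds allow any criterion, exact real arithmetic, and knowledge of $\sigma$ and the coefficient values. They limit the number of adaptive rounds, and so do not apply to all polynomial-time algorithms.

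We write $[k]=\{1,\dots,k\}$, $|T|$ for cardinality, and $\|\cdot\|$ for the Euclidean norm. The matrix $\boldsymbol\Pi^\perp_{\mathcal I}$ projects onto the orthogonal complement of the columns of $\mathbf A_{\mathcal I}$. Unless stated otherwise, limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one.

## II. Background

### A. Gaussian Designs

For fixed $k$ and $\sigma>0$, Jin, Kim and Rao [4] found the information limit of support recovery. With coefficients $\pm1$ it is $N\sim 2k\ln p/\ln(1+k/\sigma^2)$. LASSO [5] and correlation screening [6] need about $2k\ln p$ measurements even at high SNR, when $k$ is large and $k=p^{o(1)}$. The gap is widely conjectured to be computational. The evidence includes an overlap gap property, which obstructs local search [7], and lower bounds for low-degree polynomials in a related detection problem [8].

### B. The Sparse Riesz Condition

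We use the identifiability assumption of [1] in the uniform form

$$\lambda\|\mathbf w\|^2\le N^{-1}\|\mathbf A\mathbf w\|^2\le\kappa\lambda\|\mathbf w\|^2\quad\text{for all $2K$-sparse }\mathbf w,\tag{2}$$

with $\lambda>0$. For noiseless $\ell_1$ minimization, the sharp bound is $\kappa<3+2\sqrt2$, that is, a restricted isometry constant below $1/\sqrt2$ [9], [10]. Lower bounds for related regression problems against all polynomial-time algorithms rest on unproved conjectures [11]–[13].

### C. Bounded-Depth Circuits

Rossman [14] proved that constant-depth circuits need size $n^{\Omega(k)}$ to detect $k$-cliques in $n$-vertex graphs. He tracked the part of a planted clique on which each gate depends. Li, Razborov and Rossman [15] determined the average-case exponent for general subgraphs within a factor of two. Circuit lower bounds for estimating planted subgraphs appear in [16].

Our dependence-set argument comes from [14], and the plans of Section IV-B adapt the union sequences of [15]. We extend the method to real-valued networks and replace subgraph counts by likelihood ratios. We know of no earlier circuit lower bounds for the thresholds studied here.

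## III. Proposed Framework: Selection Networks

### A. Definition and Scope

A *selection network* is a directed acyclic graph whose nodes hold finite real vectors. Input node $j$ holds $(j,\mathbf a_j)$, and every node may use $\mathbf y$. There are two other kinds of node.

- A *computing node* applies any Borel function to the values on at most $F$ incoming wires, where $F\ge2$.
- A *selection node* has any number of incoming wires. Each wire receives a real score, which is any Borel function of its value. The node copies the value with the smallest score, with ties going to the earliest wire.

One non-input node holds the estimate $\hat{\mathcal S}$. The *size* $s$ is the number of wires, and the *depth* $d$ is the length of the longest path. A sequence of networks is *shallow* if

$$(F\ln p)^d=p^{o(1)}\quad\text{and}\quad|\hat{\mathcal S}|\le p^{o(1)}.\tag{3}$$

For bounded $F$ this allows depth $o(\ln p/\ln\ln p)$. Our lower bounds extend to randomized networks by fixing their random choices.

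For fixed $K$, OMP followed by any criterion is a shallow network of size $O(p)$. Each round scores $p$ extensions of the current model and selects one. Exhaustive minimization of EBIC$_\text{R}$ is a shallow network of size $O(p^K)$. Forward–backward selection and tree search with boundedly many steps are also included. So are constant-depth Boolean circuits reading the bits of the data, since AND and OR are selections.

The model does not cover long sequential computations in general. An example is lattice reduction, which recovers discrete signals from very few noiseless measurements [17].

### B. A General Lower Bound

Let side information $Y$, available to every node, be jointly distributed with hidden columns $\mathbf h_1,\dots,\mathbf h_k$. Independently, draw background columns $\mathbf g_1,\dots,\mathbf g_p$ i.i.d. from a law $\mu$, and uniformly random distinct positions $\pi_1,\dots,\pi_k$. For $Z\subseteq[k]$, let $\mathbf A^Z$ have $\mathbf h_i$ in position $\pi_i$ for $i\in Z$, and background columns elsewhere. The network observes $\mathbf A^{[k]}$.

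Fix an integer $n$. For $1\le|T|\le n$, assume that the law of $(\mathbf h_i)_{i\in T}$ given $Y$ has a density $\Lambda_T$ with respect to $\mu^{\otimes|T|}$. Let $\delta_T$ be numbers such that, for every $\eta>0$, w.h.p.

$$\Lambda_T\le p^{|T|-\delta_T+\eta}\quad\text{for all }T\text{ with }1\le|T|\le n.\tag{4}$$

We split each node with $r$ incoming wires into $r$ *units*. For $\ell<r$, the $\ell$th unit of a computing node holds its first $\ell$ incoming values. The $\ell$th unit of a selection node holds the best of its first $\ell$ values, together with the score. The $r$th unit is the node itself. There are $s$ units, and each is a function of $Y$ and at most two earlier units or inputs.

The *dependence set* $\mathcal D(\nu)\subseteq[k]$ of a unit or input $\nu$ consists of the coordinates on which the map $Z\mapsto\nu(Y,\mathbf A^Z)$ depends. Inputs have $|\mathcal D|\le1$. If $\nu$ is a function of $\nu_1$ and $\nu_2$, then

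$$\mathcal D(\nu)\subseteq\mathcal D(\nu_1)\cup\mathcal D(\nu_2).\tag{5}$$

**Theorem 1.** *Assume (4) and $k=p^{o(1)}$. Fix $E,\eta>0$, and consider a shallow network of size at most $p^E$. Then the following hold w.h.p.*

*(a) No unit has a dependence set $T$ with $1\le|T|\le n$ and $\delta_T\ge E+\eta$.*

*(b) The output node does not have a dependence set $T$ with $1\le|T|\le n$ and $\delta_T\ge\eta$.*

*(c) If the dependence set of the output node is empty, then $\hat{\mathcal S}$ contains none of $\pi_1,\dots,\pi_k$.*

*Proof.* If $\mathcal D(\nu)=T$, then $\nu(Y,\mathbf A^Z)=\nu(Y,\mathbf A^{Z\cap T})$ for all $Z$. Hence the restriction of this map to $Z\subseteq T$ depends on every coordinate in $T$. Call the latter event $\mathcal E_{\nu,T}$. It involves no hidden column outside $T$.

Replace $(\mathbf h_i)_{i\in T}$ by independent draws from $\mu$. Under this new law, Lemma 2 in Appendix A bounds the probability of $\mathcal E_{\nu,T}$ by $(Q/p)^{|T|}$, where $Q=p^{o(1)}$ by (3). Changing the measure back gives

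$$\Pr\left\{\mathcal E_{\nu,T},\ \Lambda_T\le p^{|T|-\delta_T+\eta/2}\right\}\le p^{-\delta_T+\eta/2+o(1)},$$

uniformly in $\nu$ and $T$. There are $p^{o(1)}$ sets $T$. A union bound over these sets and all units proves (a). The same bound for the output node alone proves (b).

In case (c), $\hat{\mathcal S}$ equals the output on $(Y,\mathbf A^\emptyset)$. That output is independent of the positions, so it contains one of them with probability at most $kp^{o(1)}/p\to0$. ∎

**Corollary 1.** *Fix $\gamma>0$ and an integer $m\ge1$. Suppose $k=p^{o(1)}$ and (4) holds with $n=2m$ and $\delta_T=\gamma|T|$. Then w.h.p. a shallow network of size at most $p^{\gamma m}$ outputs none of $\pi_1,\dots,\pi_k$.*

*Proof.* By (5), the first unit with $|\mathcal D|>m$ would have $|\mathcal D|\le2m$, which (a) excludes. Thus the output node has $|\mathcal D|\le m$. Its dependence set is empty by (b), and (c) applies. ∎

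## IV. The Cost of Consistency for Gaussian Designs

In this section $\mathbf A$ has i.i.d. $\mathcal N(0,1)$ entries. The nonzero coefficients $x_1,\dots,x_k$ occupy uniformly random positions $\pi_1,\dots,\pi_k$. This is the model of Section III-B with $Y=\mathbf y=\sum_ix_i\mathbf h_i+\mathbf e$. Define

$$\mathbf r_T=\mathbf y-\sum_{i\in T}x_i\mathbf h_i,\qquad v(T)=\sigma^2+\sum_{i\notin T}x_i^2,$$

so that $\mathbf r_T\sim\mathcal N(\mathbf 0,v(T)\mathbf I_N)$.

### A. A Sharp Threshold at Every SNR

**Theorem 2.** *Let $|x_i|=1$ for all $i$, let $k=p^{o(1)}$, and let $\sigma\ge0$ depend arbitrarily on $p$. Put $N_*=2(k+\sigma^2)\ln p$ and fix $\theta>0$.*

*(a) Suppose $\theta<1$ and $N\le\theta N_*$. Let $m$ be a fixed integer with $1\le m\le(1-\theta)k/4$. Every shallow network of size at most $p^{(1-\theta)m/2}$ has $\hat{\mathcal S}\cap\mathcal S=\emptyset$ w.h.p. If $k\to\infty$, this holds for every shallow network of polynomial size.*

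*(b) Suppose $\theta>1$ and $N\ge\theta N_*$. Then a shallow network of size $O(p)$ and depth two has $\hat{\mathcal S}=\mathcal S$ w.h.p.*

*Proof.* *(a) Below the threshold:* Let $1\le|T|\le2m$ and $\rho=|T|/(k+\sigma^2)$. Then $\rho\le(1-\theta)/2$ and $N\rho\le2\theta|T|\ln p$, so

$$-\frac N2\ln(1-\rho)\le\frac{N\rho}{2(1-\rho)}\le\frac{2\theta}{1+\theta}|T|\ln p\le\frac{1+\theta}2|T|\ln p.$$

Apply Lemma 3 in Appendix B with $U=\emptyset$ and $c=4m$, and take a union bound over the $p^{o(1)}$ sets $T$. This gives (4) with $\delta_T=(1-\theta)|T|/2$, and Corollary 1 applies. If $k\to\infty$, every fixed $m$ is eventually allowed.

*(b) Above the threshold:* We use correlation screening, as in [6]. Let $z_j=|\mathbf a_j^T\mathbf y|/\|\mathbf y\|$. Outside $\mathcal S$ these are absolute values of standard normal variables, so w.h.p. all are below $\sqrt{2\ln p}$.

Given $\mathbf y$, the variable $\mathbf h_i^T\mathbf y/\|\mathbf y\|$ is normal with mean $x_i\|\mathbf y\|/(k+\sigma^2)$ and variance at most one. Since $\ln k=o(\ln p)$, w.h.p. every true column has $z_j\ge(1-o(1))\sqrt{2\theta\ln p}$.

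Split the columns into $F=\lceil k^2\ln p\rceil$ nearly equal groups. The true columns fall in distinct groups w.h.p. One selection node per group returns the column with the largest $z_j$. One computing node keeps those with $z_j>\sqrt{2\ln p}$. ∎

Part (a) is uniform in $\sigma$. For large fixed $k$ and large $p$, high-SNR consistency with $N\le2\theta k\ln p$ therefore requires shallow networks of size $p^{\Omega(k)}$, whichever criterion is used.

### B. The Size Exponent for Arbitrary Coefficients

Now fix $k$, nonzero $x_1,\dots,x_k$ and $\sigma>0$, and let $N/\ln p\to\alpha\in(0,\infty)$. For $T\subseteq[k]$ define

$$\Delta(T)=|T|-\frac\alpha2\ln\frac{v(\emptyset)}{v(T)},\qquad\Gamma(T)=\Delta(T)-\min_{W\subseteq T}\Delta(W).$$

Informally, $p^{\Gamma(T)}$ counts the tuples of columns that look like the true columns indexed by $T$. In this notation, the information limit of [4] is

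$$\Delta([k])<\Delta(T)\quad\text{for all }T\ne[k].\tag{6}$$

A *plan* is a finite sequence of subsets of $[k]$, ending with $[k]$, in which each set is a singleton or is contained in the union of two earlier sets. Define

$$E_*=\max\Big\{1,\ \min_{\text{plans}}\ \max_{T\text{ in the plan}}\Gamma(T)\Big\}.$$

**Theorem 3.** *In this setting the following hold.*

*(a) If $E<E_*$, every shallow network of size at most $p^E$ has $\Pr\{\hat{\mathcal S}=\mathcal S\}\to0$.*

*(b) If (6) holds and $E>2E_*$, some constant-depth network with $F=2$ and size at most $p^E$ has $\Pr\{\hat{\mathcal S}=\mathcal S\}\to1$. This network uses the values $x_1,\dots,x_k$ and $\sigma$.*

*Proof.* *(a) Lower bound:* If $E<1$, then w.h.p. the network reads no true column, and it fails as in Theorem 1(c). Assume $1\le E<E_*$.

Let $\mathcal R$ be the smallest family of subsets of $[k]$ that contains $\emptyset$ and the singletons and satisfies

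$$T_1,T_2\in\mathcal R,\quad T\subseteq T_1\cup T_2,\quad\Gamma(T)\le E\quad\Longrightarrow\quad T\in\mathcal R.$$

Singletons have $\Gamma\le1$, so $E<E_*$ implies $[k]\notin\mathcal R$. Among the minimizers of $\Delta$ on $\mathcal R$, choose $U$ of largest cardinality.

Suppose $T\subseteq T_1\cup T_2$ with $T_1,T_2\in\mathcal R$. A minimizer $W$ of $\Delta$ over the subsets of $T$ has $\Gamma(W)=0$. Hence $W\in\mathcal R$ and $\Delta(W)\ge\Delta(U)$, which gives

$$\Gamma(T)\le\Delta(T)-\Delta(U).\tag{7}$$

Condition on the positions indexed by $U$, and add the corresponding columns to $Y$. What remains is the model of Section III-B with $p-|U|$ columns and hidden indices $[k]\setminus U$. By Lemma 3, condition (4) holds for all nonempty $T\subseteq[k]\setminus U$ with

$$\delta_T=\Delta(T\cup U)-\Delta(U).$$

Set $\delta_\emptyset=0$. These are finitely many constants, so Theorem 1(a) shows that w.h.p. every unit has $\delta_{\mathcal D(\nu)}\le E$.

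On this event, we claim that $\mathcal D(\nu)\cup U\in\mathcal R$ for every input and unit. For inputs, this follows from (7) and $\delta_{\{i\}}\le1$. For units, use induction. By (5), the set $\mathcal D(\nu)\cup U$ lies in the union of two members of $\mathcal R$, and by (7) its $\Gamma$ is at most $E$.

By the choice of $U$, every nonempty $T\subseteq[k]\setminus U$ with $T\cup U\in\mathcal R$ has $\delta_T>0$. Theorem 1(b) thus shows that w.h.p. the output has an empty dependence set. By Theorem 1(c), it misses every position indexed by the nonempty set $[k]\setminus U$.

*(b) Upper bound:* Fix $E'$ with $E_*<E'<E/2$, and a small $\eta>0$. A *$T$-tuple* is an injection $j:T\to[p]$. Call it *admissible* if

$$\big|N^{-1}\mathbf a_{j(i)}^T\mathbf y-x_i\big|\le\eta\quad(i\in T),\qquad\Big\|\mathbf y-\sum_{i\in T}x_i\mathbf a_{j(i)}\Big\|^2\le(1+\eta)Nv(T).$$

By the law of large numbers, w.h.p. all true tuples $\pi|_T$ are admissible and $\|\mathbf r_W\|^2\ge(1-\eta)Nv(W)$ for all $W$. Condition on the positions, and on hidden columns and noise with these properties.

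We first count the admissible tuples. Take $2\eta$ smaller than every gap between distinct coefficient values. A true column can then fill role $i$ in an admissible tuple only if its coefficient equals $x_i$. Let $W\subseteq T$ be the set of roles filled by true columns. Subtracting their terms from $\mathbf y$ leaves a vector $\mathbf z$ with $\|\mathbf z\|^2\ge(1-\eta)Nv(W)$.

If $W\ne T$, the other terms sum to an independent isotropic Gaussian vector $\boldsymbol\xi$. We have $\|\mathbf z-\boldsymbol\xi\|^2\ge\|\mathbf z\|^2\sin^2\phi$, where $\phi$ is the angle between the two vectors. The variable $\sin^2\phi$ has the $\mathrm{Beta}(\frac{N-1}2,\frac12)$ law, and rescaling the beta integral gives $\Pr\{\sin^2\phi\le t\}\le t^{(N-1)/2}$. The expected number of admissible $T$-tuples with this $W$ is therefore at most

$$k!\,p^{|T|-|W|}\left(\frac{(1+\eta)v(T)}{(1-\eta)v(W)}\right)^{(N-1)/2}=p^{\Delta(T)-\Delta(W)+O(\eta)+o(1)}.$$

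There are at most $k!$ tuples with $W=T$. Put $M=\lceil p^{E'}\rceil$, and take $\eta$ small enough. By Markov's inequality, w.h.p. every $T$ in an optimal plan has $o(M)$ admissible tuples. By (6), w.h.p. every admissible $[k]$-tuple has range $\mathcal S$.

For each $T$ in the plan, the network keeps a list of at most $M$ nodes. Each is blank or holds a $T$-tuple with its columns. For a singleton, the list consists of the $p$ inputs. For $T\subseteq T_1\cup T_2$, it is built in three steps.

1. Restrict the tuples in the first list to $T\cap T_1$, and those in the second to $T\setminus T_1$. In each list, use all pairwise comparisons to blank every entry that repeats an earlier one.
2. For each pair of entries, one computing node combines them into a $T$-tuple. It is blank unless the result is admissible. By step 1, the non-blank results are distinct, so there are $o(M)$ of them.
3. Wire each of these nodes to one of $M$ selection nodes, chosen independently at random. Each selection node prefers a non-blank value.

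These steps use $O(M^2)$ wires and constant depth. If both earlier lists contain their true tuples, step 2 produces $\pi|_T$. In step 3 it collides with another non-blank value with probability $o(1)$. Thus w.h.p. the last list has a non-blank entry, and any such entry gives $\mathcal S$. Averaging fixes the random wiring. ∎

### C. Discussion on the Exponent $E_*$

The exponent has a simple limit for $|x_i|=1$. Write $\alpha=2\theta(k+\sigma^2)$ with $0<\theta<1$, and let $f(u)=u+\theta\ln(1-u)$. Then

$$\Delta(T)=(k+\sigma^2)f\big(|T|/(k+\sigma^2)\big).$$

Concavity of $f$ gives $\Gamma=\max\{\Delta,0\}$. For fixed $\sigma$ and large $k$ we have $\Delta([k])<0$, and concavity then gives (6).

The function $f(2u)-f(u)$ is strictly concave, vanishes at zero with positive slope, and tends to $-\infty$ as $u\to1/2$. It therefore has a unique root $u_\theta\in(0,1/2)$. Put $m=\lfloor u_\theta(k+\sigma^2)\rfloor$. Every plan contains a set with cardinality in $(m,2m]$. Conversely, there is a plan using only the cardinalities $1,\dots,m$ and $2m,\dots,k$. Hence, for fixed $\sigma$ and $\theta$,

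$$\lim_{k\to\infty}E_*/k=f(u_\theta).$$

This limit is about $0.128$ at $\theta=1/2$, and it tends to $1/2$ as $\theta\to0$. With few measurements, a shallow network therefore needs roughly at least the square root of the cost of exhaustive search.

## V. The Cost of Consistency under the Sparse Riesz Condition

We now turn to deterministic designs, where the lower bound persists however large $N$ is.

**Theorem 4.** *Let $\kappa_*=4+2\sqrt2$.*

*(a) Fix $K$ and $\kappa<\kappa_*$. There is a network of size $O(p)$, with bounded $F$ and $d$, that produces a bounded number of candidate supports of cardinality at most $K$. It uses only $K$, $\kappa$ and the data. Suppose $\mathbf A$ satisfies (2) and $1\le|\mathcal S|\le K$, and let $x_{\min}$ be the smallest nonzero coefficient magnitude. Then the candidates include $\mathcal S$ with probability tending to one as $\lambda Nx_{\min}^2/(\sigma^2\ln p)\to\infty$.*

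*(b) For every $\kappa>\kappa_*$ there are $C,\lambda>0$ with the following property. Fix $K\ge2C$, and let $N\ge CK\ln p+2$ and $\sigma\ge0$ depend arbitrarily on $p$. For every shallow network of size at most $p^{K/(8C)}$, there are designs satisfying (2), and vectors $\mathbf x$ with $K$ nonzero entries all equal to one, for which $\hat{\mathcal S}\cap\mathcal S=\emptyset$ w.h.p.*

Part (a) covers both limits studied in [1]. When the list contains $\mathcal S$, minimizing EBIC$_\text{R}$ over it succeeds whenever exhaustive minimization does.

*Proof.* *(a) Below the threshold:* We use multipath matching pursuit [18]. Choose $\eta\in(0,1)$ with $\kappa<(1-\eta)^3\kappa_*$, and put $M=\lceil K+K/\eta\rceil$. Start from the empty support. Extend each support $\mathcal I$ with $|\mathcal I|<K$ by each of the $M$ indices $j\notin\mathcal I$ with the largest $|\mathbf a_j^T\boldsymbol\Pi_{\mathcal I}^\perp\mathbf y|$, or by all of them if fewer remain. The tree has bounded size, and each extension takes $O(p)$ wires and constant depth.

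For the analysis, divide $\mathbf A$ and $\mathbf y$ by $\sqrt{\kappa\lambda N}$. With probability at least $1-2^{K+1}p\exp\{-\eta^2\lambda Nx_{\min}^2/(8\kappa\sigma^2)\}$,

$$|\mathbf a_j^T\boldsymbol\Pi_{\mathcal I}^\perp\mathbf e|\le\eta x_{\min}/(2\kappa)\quad\text{for all }j\text{ and all }\mathcal I\subseteq\mathcal S.\tag{8}$$

Let $\mathcal I\subsetneq\mathcal S$. For $\mathbf w$ supported outside $\mathcal I$, the norm $\|\boldsymbol\Pi_{\mathcal I}^\perp\mathbf A\mathbf w\|$ is the minimum of $\|\mathbf A(\mathbf w+\mathbf w')\|$ over $\mathbf w'$ supported on $\mathcal I$. The remaining projected columns therefore have sparse eigenvalues in $[1/\kappa,1]$ at order $2K-|\mathcal I|\ge2|\mathcal S\setminus\mathcal I|$.

Lemma 4 in Appendix C now gives a level $\tau\ge x_{\min}/\kappa$. Some remaining true column has noiseless correlation at least $\tau$, and fewer than $M$ false columns reach $(1-\eta)\tau$. By (8), noise changes each correlation by at most $\eta\tau/2$. So one of the $M$ extensions adds a true index, and by induction the tree contains $\mathcal S$.

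*(b) Above the threshold:* We plant a linear dependence among Gaussian columns, as in [12], [19], and append a constant row. Let $C>16$ and $N_0=\lceil CK\ln p\rceil$. Let $\mathcal S$ be a uniformly random $K$-set, and let $\mathbf G\in\mathbb R^{N_0\times p}$ be standard Gaussian. Define

$$\mathbf P=\mathbf I_p-\frac{\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T}K,\qquad\mathbf A=\sqrt N\begin{bmatrix}\mathbf G\mathbf P/\sqrt{N_0}\\ \mathbf 1^T/\sqrt{2K}\\ \mathbf 0\end{bmatrix},\qquad\mathbf x=\mathbf 1_{\mathcal S}.$$

The singular values of an $N_0\times r$ standard Gaussian matrix with $r\le N_0$ lie within $\sqrt r+t$ of $\sqrt{N_0}$ with probability at least $1-2e^{-t^2/2}$ [20]. Apply this with $t=\sqrt{6K\ln p}$ to the image under $\mathbf P$ of each coordinate subspace of dimension $2K$. It follows that w.h.p., for all $2K$-sparse $\mathbf w$, the quantity $N^{-1}\|\mathbf A\mathbf w\|^2$ is within factors $(1\pm4/\sqrt C)^2$ of

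$$\Phi(\mathbf w)=\|\mathbf P\mathbf w\|^2+(\mathbf 1^T\mathbf w)^2/(2K).\tag{9}$$

By Lemma 5, the sparse eigenvalues of $\Phi$ lie in $[2/\kappa_*,2]$. Hence (2) holds w.h.p. for sufficiently large $C$, with $\lambda=2(1-4/\sqrt C)^2/\kappa_*$.

Since $\mathbf P\mathbf x=\mathbf 0$, the vector $\mathbf A\mathbf x$ is deterministic, and $\mathbf y$ is independent of $(\mathbf A,\mathcal S)$. Each column of $\mathbf A$ is a fixed function of the corresponding column of $\mathbf G\mathbf P$. The latter columns follow the model of Section III-B with $\mu=\mathcal N(\mathbf 0,\mathbf I_{N_0})$. The hidden columns are $K$ standard Gaussian vectors minus their mean.

Let $u=|T|/K\le1/C$. The rows of $(\mathbf h_i)_{i\in T}$ have a covariance matrix with one eigenvalue $1-u$ and all others equal to one. Therefore

$$\ln\Lambda_T=-\frac{N_0}2\ln(1-u)-\frac u2X,\qquad X\sim\chi^2_{N_0}.$$

Since $-\ln(1-u)-u\le u^2$, w.h.p.

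$$\ln\Lambda_T\le N_0u^2/2+o(\ln p)\le(|T|/2+o(1))\ln p.$$

Corollary 1 applies with $\gamma=1/2$ and $m=\lfloor K/(2C)\rfloor\ge K/(4C)$. The network therefore misses $\mathcal S$ w.h.p. Averaging over the realizations that satisfy (2) gives the required deterministic designs. ∎

## VI. Conclusion

Within shallow selection networks, we located two points at which consistent model selection becomes expensive. For Gaussian designs with $k=p^{o(1)}$ unit-magnitude coefficients and $k\to\infty$, the point is $N=2(k+\sigma^2)\ln p$. Under the sparse Riesz condition with large fixed $K$, it is the eigenvalue ratio $4+2\sqrt2$. For Gaussian designs with fixed coefficients and logarithmic sample size, we found the size exponent within a factor of two. Closing that factor and treating deeper computations remain open.

## Appendix A: Sensitivity of Selection Networks

A *decision list of width $w$* is a sequence of labelled conjunctions, each of at most $w$ literals, such that some conjunction is true on every input. Its value is the label of the first true conjunction. A *$q$-restriction* independently leaves each variable free with probability $q$, and otherwise sets it to a uniform bit.

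The next lemma is a form of Håstad's switching lemma [21]; see also [22]. We give Razborov's encoding proof, as presented in [23].

**Lemma 1.** *Let $q\le1/2$. After a $q$-restriction, a decision list of width $w$ has a decision tree of depth less than $L$, except with probability at most $(16qw)^L$.*

*Proof.* Given a restriction $\varrho$, build a tree as follows. Find the first conjunction that is not falsified and query all its free variables. Stop if it is true, and otherwise repeat.

Suppose some path makes at least $L$ queries. Its first $L$ variables form blocks, coming from conjunctions $C_1,C_2,\dots$. Extend $\varrho$ to $\varrho'$ by setting each block to agree with its conjunction. For each of the $L$ variables, record its position in the conjunction, its value on the path, and whether it ends a block. There are at most $(4w)^L$ records.

The record and $\varrho'$ determine $\varrho$. Indeed, $C_1$ is the first conjunction not falsified by $\varrho'$, and the record identifies its block. After that block is reset to its path values, the first conjunction not falsified is $C_2$, and so on. Since $\Pr(\varrho)=(2q/(1-q))^L\Pr(\varrho')\le(4q)^L\Pr(\varrho')$, summing proves the bound. ∎

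Fix $Y$, and let $\mathbf g_j,\mathbf g_j'$, $j\in[p]$, be i.i.d. Call $J\subseteq[p]$ *pivotal* for a unit if its value, as a function of which columns in $J$ are switched from $\mathbf g_j$ to $\mathbf g_j'$, depends on all $|J|$ switches.

**Lemma 2.** *Let $1\le t\le n\le p$, $L=\lceil\log_2(sp^n)\rceil$ and $Q=n2^nL(32FL)^d$. For each unit, an independent uniformly random $t$-set is pivotal with probability at most $(Q/p)^t$.*

*Proof.* Draw two columns for each position, and let a uniform bit $b_j$ decide which of them is $\mathbf g_j$. Condition on the columns. Every unit is then a function of $\mathbf b\in\{0,1\}^p$.

Apply $d$ successive $q$-restrictions with $q=1/(32FL)$, one for each level of the network. Suppose the predecessors of a node have decision trees of depth at most $L$, as the inputs do. A computing unit then has a tree of depth at most $FL$, and hence a decision list of that width. A selection unit has a decision list of width $L$, obtained by ordering all leaves of the incoming trees by score and then by wire. By Lemma 1, all units end with trees of depth at most $L$, except with probability at most $s2^{-L}\le p^{-n}$.

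The combined restriction can be generated by choosing a free set $\Omega$ at rate $q^d$, independently of $\mathbf b$, and fixing $\mathbf b$ outside $\Omega$. Suppose the restricted unit has a tree of depth at most $L$, and let $J\subseteq\Omega$ be pivotal.

For any $J'\subsetneq J$, consider the $2^{|J'|}$ inputs obtained from $\mathbf b$ by flipping bits in $J'$. On one of them the tree must query a variable in $J\setminus J'$, since otherwise those switches would have no effect. Thus $J$ can be listed with at most $2^iL$ choices for its $(i+1)$th element. At most $2^{t(t-1)/2}L^t$ pivotal $t$-sets lie in $\Omega$.

Let $V$ be the total number of pivotal $t$-sets. Each lies in $\Omega$ with probability $q^{dt}$, so

$$q^{dt}\,\mathbb E[V]\le2^{t(t-1)/2}L^t+p^tp^{-n}\le(2^nL)^t.$$

Dividing $\mathbb E[V]$ by $\binom pt\ge(p/n)^t$ completes the proof. ∎

## Appendix B: Statistical Analysis of the Likelihood Ratio

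**Lemma 3.** *In the model of Section IV, let $T,U\subseteq[k]$ be disjoint with $v(T\cup U)>0$, and put $\rho=1-v(T\cup U)/v(U)$. Let $\Lambda_T$ be the density of $(\mathbf h_i)_{i\in T}$ given $\mathbf y$ and $(\mathbf h_i)_{i\in U}$, relative to the standard Gaussian law. If $N\rho\le c\ln p$ and $0<\eta\le c$, then*

$$\Pr\Big\{\ln\Lambda_T>-\frac N2\ln(1-\rho)+\eta\ln p\Big\}\le p^{-\eta^2/(4c)}.$$

*Proof.* Bayes' rule gives

$$\ln\Lambda_T=-\frac N2\ln(1-\rho)+R,\qquad R=\frac{\|\mathbf r_U\|^2}{2v(U)}-\frac{\|\mathbf r_{T\cup U}\|^2}{2v(T\cup U)}.$$

Corresponding coordinates of the two residuals have correlation $\sqrt{1-\rho}$. Factoring each difference of squares shows that $R$ has the law of $\sqrt\rho\sum_{l=1}^N\xi_l\xi_l'$, with independent standard normal factors. For $0\le z\le1/2$,

$$\mathbb E[e^{zR}]=(1-z^2\rho)^{-N/2}\le e^{z^2N\rho}\le p^{cz^2}.$$

Markov's inequality with $z=\eta/(2c)$ proves the claim. ∎

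## Appendix C: Two Sparse Eigenvalue Bounds

The first proof averages over sparse vectors, in the spirit of [9].

**Lemma 4.** *Suppose $\kappa^{-1}\|\mathbf w\|^2\le\|\mathbf A\mathbf w\|^2\le\|\mathbf w\|^2$ for all $2k$-sparse $\mathbf w$, where $\kappa<(1-\eta)^3\kappa_*$ and $0<\eta<1$. Let $\mathbf x$ have exactly $k$ nonzero entries. Put $\mathbf u=\mathbf A\mathbf x$ and $\tau=\|\mathbf u\|^2/(\sqrt k\|\mathbf x\|)$. Then $\tau\ge x_{\min}/\kappa$, and some column in the support has $|\mathbf a_j^T\mathbf u|\ge\tau$. Fewer than $k+k/\eta$ columns outside the support have $|\mathbf a_j^T\mathbf u|\ge(1-\eta)\tau$.*

*Proof.* The first two claims follow from $\|\mathbf u\|^2\ge\|\mathbf x\|^2/\kappa$ and $\|\mathbf u\|^2=\mathbf x^T\mathbf A^T\mathbf u$.

For the third, normalize $\|\mathbf x\|=1$ and suppose there are $M\ge k+k/\eta$ such columns. For each of them put $\ell_j=\tau/(\mathbf a_j^T\mathbf u)$, so that

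$$\ell_j\mathbf a_j=\mathbf u/\sqrt k+\mathbf b_j,\qquad\mathbf b_j\perp\mathbf u.$$

The mean $\omega$ of the $\ell_j^2$ is at most $(1-\eta)^{-2}$. Let $\mathbf w_r$ have entries $\ell_j/\sqrt r$ on a uniformly random $r$-subset of these indices, and zeros elsewhere. Then $\mathbb E\|\mathbf w_r\|^2=\omega$. The component of $\mathbf A\mathbf w_r$ along $\mathbf u$ is $\sqrt{r/k}\,\mathbf u$, and its orthogonal component has mean squared norm

$$\beta_r=r\|\bar{\mathbf b}\|^2+\frac{M-r}{M-1}\cdot\frac1M\sum_j\|\mathbf b_j-\bar{\mathbf b}\|^2,$$

where $\bar{\mathbf b}$ is the mean of the $\mathbf b_j$. Hence $\beta_{2k}\ge\frac{M-2k}{M-k}\beta_k\ge(1-\eta)\beta_k$.

Apply the upper eigenvalue bound to $\mathbf w_{2k}$ and the lower bound to $(1+\sqrt2)\mathbf x-\mathbf w_k$. Taking expectations gives

$$2\|\mathbf u\|^2+\beta_{2k}\le\omega,\qquad2\|\mathbf u\|^2+\beta_k\ge(3+2\sqrt2+\omega)/\kappa.$$

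Thus $\kappa\ge(1-\eta)\big(1+(3+2\sqrt2)/\omega\big)\ge(1-\eta)^3\kappa_*$, a contradiction. ∎

**Lemma 5.** *For every $2K$-sparse $\mathbf w$, the form (9) satisfies $(2/\kappa_*)\|\mathbf w\|^2\le\Phi(\mathbf w)\le2\|\mathbf w\|^2$.*

*Proof.* The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, put $a=K^{-1/2}\sum_{j\in\mathcal S}w_j$, $b=K^{-1/2}\sum_{j\notin\mathcal S}w_j$ and $q=1/\sqrt2$. Since $2/\kappa_*=1-q$, we must show that

$$q\|\mathbf w\|^2-a^2+(a+b)^2/2\ge0.\tag{10}$$

If $|b|\ge|a|$, then $\|\mathbf w\|^2\ge(|a|+|b|)^2/2\ge2a^2$, which gives (10).

Otherwise, let $\mathbf w$ have $zK$ nonzero entries in $\mathcal S$, where $0<z\le1$. Then

$$\|\mathbf w\|^2\ge\frac{a^2}z+\frac{b^2}{2-z}\ge a^2+b^2.$$

The left side of (10) is therefore at least $(q-\tfrac12)a^2+ab+(q+\tfrac12)b^2$. This is a perfect square because $4(q^2-\tfrac14)=1$. ∎
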